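# Depth-First Repair of Metric Probabilistic Steiner Trees Is Optimal to First Order among Near-Linear Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two-stage Steiner Tree problem of Paschos, Telelis and Zissimopoulos on metric graphs whose non-terminal vertices fail independently, each with probability at most $q$. Their DFS modification strategy stores $O(n\log n)$ bits and reads no edge weight in the second stage. We show that, applied to an optimum anticipatory tree, it has approximation ratio at most $1+q$. Our main result is that no strategy with comparable resources lowers the coefficient of $q$. There are absolute constants $c,C>0$ such that the following holds for all fixed $q\in(0,1)$ and $\delta>0$ and infinitely many $n$. A strategy that carries at most $n^{1+c/\log\log n}$ bits from the first stage to the second, and then reads at most $n^{2-\delta}$ weights, has ratio at least $1+q-Cq^2$ on some $n$-vertex instance. The bound is unconditional, allows unlimited computation in both stages, and holds for integer weights bounded by an absolute constant. The proof combines Ruzsa–Szemerédi graphs with PCPs of proximity.

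**Keywords:** *Steiner Tree, Vertex Failures, Lower Bound, Sparsification, Induced Matching*

## 1 Introduction

In the PROBABILISTIC STEINER TREE problem [16], a complete weighted graph and a set of terminals are known in advance. Non-terminal vertices then fail independently, and the terminals must be connected quickly through the survivors. Paschos, Telelis and Zissimopoulos compute an *anticipatory* tree before the failures and repair it in almost linear time by shortcutting a depth-first traversal. On metric graphs their strategy, DFS, at most doubles the weight of the tree. They give an example on which this analysis is tight.

That example concerns a single strategy and a vertex that almost always fails. It leaves open whether more preparation would do better. Suppose that failure probabilities are at most some small $q$. DFS then loses at most a fraction $q$ of the optimum. It is natural to hope that $d$ spare routes per vertex would reduce the loss to about $q^d$, so that near-linear storage would make it negligible.

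We show that this hope is false. We allow arbitrary computation in both stages, and count only the bits that the first stage stores and the weights that the second stage reads. For metric graphs we prove the following.

- **Upper bound:** DFS applied to an optimum anticipatory tree has ratio at most $1+q$ (Section 3).
- **Lower bound:** For fixed $q$ and $\delta>0$ and infinitely many $n$, every strategy that stores at most $n^{1+c/\log\log n}$ bits and reads at most $n^{2-\delta}$ weights has worst-case ratio at least $1+q-Cq^2$, and also at least $1+cq$. Here $c,C>0$ are absolute constants (Sections 4 and 5).

Within these resources, the loss of DFS is therefore optimal up to a constant factor for every fixed $q$, and up to a factor $1+O(q)$ as $q\to0$. For suitable polynomially small $q$, the lower bound $1+(1-o(1))q$ holds even against $n^{1+c}$ stored bits and $n^{1+c}$ weights read. Section 6 treats equal failure probabilities, backup subgraphs and Steiner forests.

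**Related Work** Chen, Khanna and Tan [8] prove that finding a metric Steiner tree on $k$ terminals within a constant factor below 2 requires $\Omega(nk)$ weight queries. The query complexity of estimating its weight within a factor just below 2 is settled in [14]. These bounds allow no preprocessing, whereas a first stage can simply store an optimum tree. For reoptimization after a local change see Bilò [6]. Our resource model is that of systematic data structures, and Lemma 6 is an encoding argument of the kind used by Chakraborty, Kamma and Larsen [7].

For closely related problems, independent failures do permit sparse backups. At constant survival probability, $O(n\log n)$ edges contain the minimum spanning tree of a random induced subgraph with high probability [12]. Under independent edge failures, $O_\varepsilon(n)$ edges preserve the expected maximum matching within a factor $1-\varepsilon$ [3].

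The closest precedent for our construction is the barrier of Assadi, Khanna and Li [2] for stochastic matching. There, *correlated* failures select one induced matching of a Ruzsa–Szemerédi graph, and [3] shows that independence removes the barrier. Ahmadian, Cohen and Roghani [1] select an induced matching through fluctuations of independent vertex arrivals. We obtain the correlation from the optimization problem itself: a PCP of proximity [4, 9, 10] forces every light tree to make one consistent global choice. We also use expander replacement [15] and the familiar encoding of covering problems as Steiner trees [5].

## 2 Definitions and Preliminaries

An instance consists of a complete graph $G$ on a set $V$ of $n$ vertices, metric weights $w$, terminals $T\subseteq V$, and presence probabilities $\pi$ that equal 1 on $T$. It is a *$q$-instance* if $\pi(v)\ge1-q$ for all $v$. Vertices are present independently, and the present set $V'$ induces the subgraph $G'$. We write $opt(G')$ for the minimum weight of a tree of $G'$ containing $T$, and $E^*=\mathbb E[opt(G')]$. Every tree of $G'$ is a tree of $G$, so $opt(G)\le E^*$.

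An *$(r,\tau)$-strategy* has two stages.

- The first stage sees the whole instance and writes a *record* of $r$ bits.
- The second stage receives the record, $V$, $T$, $\pi$ and $V'$. It may toss coins, and it reads at most $\tau$ weights, chosen adaptively. It returns a tree $S'$ of $G'$ containing $T$.

Its *ratio* on an instance is $\mathbb E[w(S')]/E^*$. Neither stage is computationally restricted, and both may be tailored to the family of instances under consideration. Randomizing the first stage would not help, since it can write the best record. Any strategy that keeps $r$ bits besides the weight matrix and responds in time $\tau$ is an $(r,\tau)$-strategy.

A *$(b,t,\gamma)$-RS graph* has $b$ vertices, and its edges are partitioned into $t$ induced matchings $M_1,\dots,M_t$ of $\gamma b$ edges each. Induced means that no edge outside $M_i$ has both ends in $V(M_i)$. We use two published results.

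**Fact 1** *For infinitely many $b$ there are $(b,t,\gamma)$-RS graphs with $\gamma\ge1/7$ and $t=b^{\Omega(1/\log\log b)}$ [11]. For infinitely many $b$ there are also such graphs with $\gamma\ge e^{-O(\sqrt{\log b})}$ and $t=\Theta(b)$ [17].*

The second result is Dinur's assignment tester [9] (see also [13]), with each constraint written as a bounded number of clauses.

**Fact 2** *There are constants $\kappa,\varepsilon_0>0$ with the following property. For every satisfiable Boolean circuit of size $s$ there is a CNF formula with $s^{O(1)}$ clauses of width at most $\kappa$, over the input variables and some auxiliary variables, such that:*

1. *every accepted input extends to a satisfying assignment;*
2. *an assignment whose input part is at relative Hamming distance $\eta$ from the set of accepted inputs violates at least an $\varepsilon_0\eta$ fraction of the clauses.*

## 3 The DFS Strategy on Reliable Graphs

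We recall the strategy of [16]. The vertices of the anticipatory tree $S$ are numbered and listed in depth-first order. Whenever a vertex is not immediately preceded by its parent, another copy of the parent is inserted before it. Call this list $\mathcal L$, and let $\mathcal L'$ be the list left after deleting the absent vertices. DFS keeps the surviving edges of $S$. It then joins consecutive entries $v_i,v_j$ of $\mathcal L'$ whenever $i<j$ and they are not yet connected. The result is a tree [16, Proposition 3]. This is an $(O(n\log n),0)$-strategy.

**Proposition 1** *On a metric $q$-instance, DFS returns a tree of expected weight at most $(1+q)w(S)$. If $S$ is optimum for $G$, its ratio is at most $1+q$.*

**Proof.** In $\mathcal L'$, a repeated occurrence of a vertex $u$ is preceded by $u$ or by a descendant of $u$, so no edge is added there. Hence every edge of the output, old or new, joins the first occurrence of some vertex to the preceding entry of $\mathcal L'$.

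The list $\mathcal L$ is a subsequence of the Euler tour of $S$. Its repeated entries are the points where the tour turns from going up to going down. By the triangle inequality, we may charge each output edge to the stretch of the tour between its two entries. These stretches are disjoint.

The downward steps of the tour have total weight $w(S)$, and so do the upward steps. The final run of upward steps is never charged. Every other maximal upward run ends at a repeated entry $u$ and has no entry in its interior. If $u$ is present, any stretch containing this run ends at that repeated entry, and is not charged. Thus each upward step is charged with probability at most $q$. The last claim follows from $opt(G)\le E^*$. □

## 4 A Family of Hard Instances

Fix a $(b,t,\gamma)$-RS graph in which $t$ is a power of two exceeding a large absolute constant $t_0$. Fix $q$ with $t^{-1/8}\le q\le\gamma/12$. All constants in $O(\cdot)$ are absolute. Put
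$$H=\lceil q^{-2}\ln t\rceil,\qquad F=\lceil 2qH\rceil .$$
Then $2qH\le F\le3qH\le H<t/256$ and $F=O(t^{1/8}\ln t)$.

The idea is as follows. Only $H$ vertices, the hubs, can fail. When a hub fails, the cost of connecting its clients doubles, which accounts for the loss $q$. A tree can avoid this loss for any $F$ hubs by committing to a *mode* that names them. However, each mode must be accompanied by its own cheap edges, and these are too many to store and too sparse to find. A strategy can therefore afford only a few modes, and those have little in common with the hubs that actually fail.

**Modes and locks** A *mode* is a set $\omega=\{h_1<\dots<h_F\}\subseteq[H]$. There are $9F$ *registers*. The first $F$ are *service registers*. The others form $4F$ *couples*, each with a left and a right register.

A mode gives every register a value in $[t]$. Service register $g$ gets the value $h_g$, and couple $f$ gets the pair of values $\varphi_f(\omega)\in[t]^2$ provided by Lemma 1. A *lock* is a triple $(f,i,j)\in[4F]\times[t]^2$. The *locks of $\omega$* are the $4F$ triples $(f,\varphi_f(\omega))$. We need a standard list-recovery property of random maps.

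**Lemma 1** *There is a map $\varphi=(\varphi_f)_{f\in[4F]}$, computable by a circuit of size $t^{O(1)}$, such that for every set $\mathcal A$ of at most $t^{3/2}$ locks, fewer than $t^2$ modes have at least $2F$ of their locks in $\mathcal A$.*

**Proof.** Identify $[t]^{8F}$ with the field of order $t^{8F}$, and a mode with the element $(h_1,\dots,h_F,1,\dots,1)$. Let $\varphi$ be a uniformly random polynomial of degree less than $t^2$. Its values at any $t^2$ modes are independent and uniform.

For a fixed $\mathcal A$, a given mode has at least $2F$ locks in $\mathcal A$ with probability at most $2^{4F}(t^{-1/2})^{2F}$. There are at most $2^{4Ft^2}$ sets $\mathcal A$ and at most $H^{Ft^2}$ sets of $t^2$ modes. The property thus fails with probability at most $(256H/t)^{Ft^2}<1$. Horner's rule gives the circuit. □

**A formula that recognizes modes** Let $B=9Fb$. Each mode defines a word $y^\omega\in\{0,1\}^B$, indexed by a register $g$ and a vertex $x$ of the RS graph. We set $y^\omega_{g,x}=1$ exactly when $x\in V(M_i)$, where $i$ is the value of $g$.

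**Lemma 2** *There are an absolute integer constant $\Delta$, an integer $m$ with $t^4\le m\le b^{O(1)}$, and a CNF formula $\Psi$ with $O(Bm)$ variables and clauses, in which each variable occurs in at most $\Delta$ clauses. Among the variables are $z_{g,x,l}$, for all $g,x$ and $l\in[m]$, and:*

1. *for every mode $\omega$, some satisfying assignment has $z_{g,x,l}=y^\omega_{g,x}$ for all $g,x,l$;*
2. *for every assignment violating $\nu$ clauses, there is a mode $\omega$ such that $z_{g,x,l}\ne y^\omega_{g,x}$ for at most $\Delta\nu$ triples.*

**Proof.** The sets $V(M_i)$ are distinct and $t\le b^2$. So a circuit of size $b^{O(1)}$ recognizes the words $y^\omega$: it decodes the registers, checks that the first $F$ values form a mode, and evaluates $\varphi$. Apply Fact 2 to obtain $N_0=b^{O(1)}$ clauses, and set $m=\max\{N_0,t^4\}$. Repeat each clause $\lceil Bm/N_0\rceil$ times, which gives between $Bm$ and $2Bm$ clauses.

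Replace each variable by a cloud of copies, one for each occurrence. Add the $m$ further copies $z_{g,x,l}$ to the cloud of input variable $(g,x)$. On each cloud place a bounded-degree multigraph of edge expansion at least 1. For each of its edges, add two clauses expressing that the ends are equal. The size bounds and item 1 are immediate.

Suppose that an assignment violates $\nu_1$ equality clauses and $\nu-\nu_1$ other clauses. By expansion, at most $\nu_1$ copies disagree with the majority value of their cloud. The majority values therefore violate at most $\nu$ of the repeated clauses, a fraction at most $\nu/(Bm)$. By Fact 2, their input part differs from some $y^\omega$ in at most $\nu/(\varepsilon_0m)$ positions. Hence at most $\nu/\varepsilon_0+\nu$ of the variables $z_{g,x,l}$ differ from $y^\omega$. □

**The graph** Put $P=\gamma bm$ and $A=4\Delta^2$. Every vertex $v$ has a *radius* $\rho(v)$, as listed below.

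| Vertices | Terminal | Radius |
|---|---|---|
| the root $o$ | yes | $0$ |
| *hubs* $h\in[H]$ | no | $1$ |
| *relays* $u_{g,h,s}$, for service registers $g$, $h\in[H]$, $s\in[P]$ | no | $1$ |
| *clients* $c_{h,s}$, for $h\in[H]$, $s\in[P]$ | yes | $2$ |
| *pair vertices* $(g,xx',l)$, for registers $g$, RS edges $xx'$, $l\in[m]$ | no | $4$ |
| *literal vertices*, two for each variable of $\Psi$ | no | $A$ |
| *elements*: $A$ for each variable, $A/2$ for each clause, and one *port* $(g,x,l)$ for each $z_{g,x,l}$ | yes | $A+2$ |

Each hub is absent with probability $q$, and all other vertices are always present. We write $X$ for the set of absent hubs.

The $P$ pair vertices $(g,xx',l)$ with $xx'\in M_i$ form the *layer* $\Lambda_{g,i}$, whose members we number from 1 to $P$. A mode *selects* in each register the layer indexed by the value of that register.

A literal vertex *covers* the $A$ elements of its variable and the elements of all clauses containing that literal. The negative literal of $z_{g,x,l}$ also covers the port $(g,x,l)$. The pair vertex $(g,xx',l)$ covers the ports $(g,x,l)$ and $(g,x',l)$.

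We set $w(v,v')=\max\{\rho(v),\rho(v')\}$, except on the following *discounted* edges.

- **(a)** The edges from $c_{h,s}$ to the hub $h$ and to the relays $u_{g,h,s}$ have weight 1.
- **(b)** The edge from $u_{g,h,s}$ to the $s$-th vertex of $\Lambda_{g,h}$ has weight 3.
- **(c)** For each lock $(f,i,j)$, choose a perfect matching between layer $i$ of the left register and layer $j$ of the right register of couple $f$. Its edges have weight 3 and are the *key edges* of the lock.
- **(d)** The edge from an element to a vertex covering it has weight $A$.

The discount is 1 in cases (a)–(c) and 2 in case (d). The family has one instance for every choice $\sigma$ of the matchings in (c), and nothing else depends on $\sigma$. Define
$$K=A\cdot\#\text{elements}+A\cdot\#\text{variables}+36FP+HP .$$

**Lemma 3** *The weights form a metric with values in $\{1,\dots,A+2\}$. Moreover, $\max\{b,t^4\}\le n\le t^{6/5}P\le b^{O(1)}$, and $K\le HP(1+C_0q/\gamma)$ for an absolute constant $C_0$.*

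**Proof.** Let $v,v',v''$ be distinct, with $\rho(v)\ge\rho(v')$. Then $w(v,v')\le\rho(v)$ and $w(v,v'')\ge\rho(v)-d$, where $d\in\{0,1,2\}$ is the discount on $vv''$. It suffices to show $w(v'',v')\ge d$. This is clear for $d\le1$. If $d=2$, then $v''$ is an element, a literal vertex or a pair vertex, and all its edges have weight at least 3.

There are $9FtP$ pair vertices and at most $FtP$ relays. There are $O(Bm)=O(FP/\gamma)$ literal vertices and elements, and $1/\gamma\le t$. Hence $n=O(FtP)$, which gives $n\le t^{6/5}P$. The ports alone number $Bm\ge\max\{b,t^4\}$. Finally, $K=HP+O(FP/\gamma)$ and $F\le3qH$. □

## 5 A Lower Bound for Every Modification Strategy

**Theorem 1** *There are absolute constants $C,W,t_0$ with the following property. Suppose that a $(b,t,\gamma)$-RS graph exists, where $t\ge t_0$ is a power of two, and let $t^{-1/8}\le q<1$. Then for some $n$ with $\max\{b,t^4\}\le n\le b^C$ there is a family of $n$-vertex metric $q$-instances, with weights in $\{1,\dots,W\}$, such that every $(r,\tau)$-strategy with*
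$$r\le n\,t^{1/4}\qquad\text{and}\qquad\tau\le n^2/t^3$$
*has ratio at least $1+q-Cq^2/\gamma$ on some member of the family.*

Every ratio is at least 1, so taking $C\ge12$ disposes of the case $q>\gamma/12$. Otherwise we use the family of Section 4. The proof rests on three lemmas. The first bounds the optimum from above.

**Lemma 4** *For every $\sigma$ and $X$,*
$$opt(G')\le K+H+P|X|-P\min\{F,|X|\}-4FP .$$

**Proof.** Choose a mode $\omega$ with $|\omega\cap X|=\min\{F,|X|\}$, and a satisfying assignment as in item 1 of Lemma 2. Join to the root the true literal vertices, the present hubs, and the $9FP$ vertices of the layers selected by $\omega$.

These vertices cover every element. In particular, a port is covered by a negative literal if its variable is 0, and by a selected pair vertex if its variable is 1. Attach every element at weight $A$. Attach each client to its hub if that hub is present, and to the root otherwise. This tree has weight at most $K+H+P|X|$.

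We now make two improvements. For each lock of $\omega$, hang its right layer from its left layer by the key edges. This saves $4FP$ in total. Next, for each $h_g\in\omega\cap X$ and $s\in[P]$, join the relay $u_{g,h_g,s}$ to the root. Hang from it both the client $c_{h_g,s}$ and the $s$-th vertex of $\Lambda_{g,h_g}$. Each such relay costs 1 and saves 2. □

The second lemma shows that every tree is accounted for by a single mode.

**Lemma 5** *For every tree $S$ of $G'$ containing $T$ there is a mode $\omega$ such that*
$$w(S)\ge K+P|X|-P|\omega\cap X|-\lambda ,$$
*where $\lambda$ is the number of edges of $S$ that are key edges of locks of $\omega$.*

**Proof.** Root $S$ at $o$, and charge every other vertex the weight of the edge to its parent. A vertex is charged at least its radius, with four exceptions:

- a client whose parent is its hub or one of its relays saves 1;
- a pair vertex whose parent is its relay saves 1;
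- the lower end of a key edge saves 1;
- an element whose parent covers it saves 2.

We bound the total in four parts.

*Literal vertices, and elements other than ports.* Call a variable *irregular* unless exactly one of its literal vertices is in $S$. Let $n_1$ count the irregular variables, and let $n_2$ count the clauses with no literal in $S$.

A variable with both literals in $S$ pays for a second literal vertex. A variable with neither saves $A$ on the literal but pays $2A$ more on its elements. A clause with no literal in $S$ pays $A$ more on its elements. So this part is charged at least $A$ per variable and $A$ per element, plus
$$A(n_1+n_2).\tag{1}$$

Set a variable to true exactly when its positive literal is in $S$. This assignment violates at most $n_2+\Delta n_1$ clauses. Let $\omega$ be the mode given by item 2 of Lemma 2.

Call a port $(g,x,l)$ *exposed* if $y^\omega_{g,x}=1$. There are $18FP$ exposed ports. Let $n_3$ of them be covered by literal vertices of $S$. The variable of such a port is irregular or disagrees with $y^\omega$. Therefore
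$$2n_3\le2n_1+2\Delta(n_2+\Delta n_1)\le A(n_1+n_2).\tag{2}$$

*Ports and pair vertices, before discounts (b) and (c).* Call a pair vertex *proper* if $\omega$ selects its layer. Suppose that $S$ contains $\alpha$ proper and $\beta$ improper pair vertices. Since the matchings $M_i$ are induced, an improper pair vertex covers at most one exposed port. At least $18FP-2\alpha-\beta-n_3$ ports are thus covered by no vertex of $S$. This part is charged at least $A$ per port, plus
$$4(\alpha+\beta)+2(18FP-2\alpha-\beta-n_3)=36FP+2\beta-2n_3.\tag{3}$$
Write $\beta=\beta_1+\beta_2$, where $\beta_1$ counts improper vertices in couples and $\beta_2$ counts those in service registers.

*Discounts (c).* The key edges of $S$ with two proper ends are exactly those counted by $\lambda$. An improper vertex in a couple has just one key edge to a proper vertex. The key edges of $S$ with two improper ends form a forest on $\beta_1$ vertices. These discounts therefore total at most
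$$\lambda+2\beta_1.\tag{4}$$

*Clients, hubs, relays and discounts (b).* The clients have total radius $2HP$. The clients of present hubs save at most $P(H-|X|)$. All remaining savings in this part come from children of relays.

A relay $u_{g,h,s}$ in $S$ is charged at least 1 and provides at most two of these remaining savings. It provides two only if $h\in X$ and the $s$-th vertex of $\Lambda_{g,h}$ is in $S$. That vertex is either improper, or proper with $h=h_g\in\omega\cap X$. So this part contributes at least
$$HP+P|X|-P|\omega\cap X|-\beta_2.\tag{5}$$

Add (1), (3), (5) and the base charges, and subtract (4). By (2) and $2\beta\ge2\beta_1+\beta_2$, the claim follows. □

Now fix a strategy as in Theorem 1. We make its second stage also read the edges that it outputs, so that it reads at most $\tau'=\tau+n$ weights. We say that a run of the second stage *opens* a lock if it reads at least $P/2$ key edges of that lock.

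**Lemma 6** *There are a choice of $\sigma$ and a set $\mathcal A$ of at most $t^{3/2}$ locks such that, with probability at least $1-q$ over $X$ and the coins, a run opens no lock outside $\mathcal A$.*

**Proof.** Suppose not. Put $D=\lfloor t^{3/2}\rfloor$, $R=\lceil2D/q\rceil$ and $N=\lceil DP/2\rceil$. Run the second stage $R$ times with the same record, using independent failures and coins.

Fix any $\sigma$. As long as fewer than $D$ locks have been opened, each run opens a new one with probability greater than $q$. By Markov's inequality, the $R$ runs open at least $D$ locks with probability at least $1/2$. In that case they read at least $N$ distinct key edges.

We now bound the probability of this event for uniformly random $\sigma$. Fix the failures and the coins, and use an arbitrary fixed string in place of the record. Discard repeated reads. At most $R\tau'$ reads remain, and the answer to each is determined by whether it is a key edge. Hence the positions in this sequence of the first $N$ key edges determine those edges.

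A random perfect matching between two layers contains $a$ prescribed edges with probability at most $(P-a)!/P!\le(e/P)^a$. The matchings of different locks are independent. A union bound over the positions and over the $2^r$ strings shows that the probability of reading $N$ key edges is at most
$$2^r\binom{R\tau'}{N}\Big(\frac eP\Big)^N\le2^r\Big(\frac{e^2R\tau'}{NP}\Big)^N\le2^r\Big(\frac{6e^2\tau'}{qP^2}\Big)^N.$$

By Lemma 3 and $P\ge t^4$, we have $r\le t^{29/20}P\le N/2$ and $\tau'\le2t^{-3/5}P^2$. Since $q\ge t^{-1/8}$ and $t\ge t_0$, the displayed bound is at most $2^{N/2}4^{-N}<1/2$. This is a contradiction. □

We can now prove the theorem.

**Proof of Theorem 1.** Take $\sigma$ and $\mathcal A$ from Lemma 6. Let $\mathcal C$ be the set of modes with at least $2F$ locks in $\mathcal A$, so that $|\mathcal C|<t^2$ by Lemma 1. Put $Y=\max_{\omega\in\mathcal C}|\omega\cap X|$, with $Y=0$ if $\mathcal C$ is empty. By Jensen's inequality,
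$$\mathbb E[Y]\le\ln\Big(1+\sum_{\omega\in\mathcal C}\mathbb E\,e^{|\omega\cap X|}\Big)\le2\ln t+2qF.\tag{6}$$

Apply Lemma 5 to the output $S'$, and write $\Gamma=P|\omega\cap X|+\lambda$. We always have $\Gamma\le5FP$. Suppose that the run opens no lock outside $\mathcal A$. There are two cases.

- If $\omega\in\mathcal C$, then $\Gamma\le PY+4FP$.
- If $\omega\notin\mathcal C$, then more than $2F$ locks of $\omega$ are unopened, and each contributes fewer than $P/2$ edges to $S'$. So $\lambda\le3FP$ and $\Gamma\le4FP$.

By Lemma 6, it follows that
$$\mathbb E[\Gamma]\le4FP+P\,\mathbb E[Y]+qFP.\tag{7}$$

Next, $\max\{0,x-2qH\}\le(x-qH)^2/(4qH)$ for all real $x$. The variable $|X|$ has mean $qH$ and variance at most $qH$, and $F\ge2qH$. Hence
$$\mathbb E\min\{F,|X|\}\ge qH-\tfrac14.\tag{8}$$

Combining Lemmas 4 and 5 with (6)–(8) gives
$$\mathbb E[w(S')]-E^*\ge P\big(qH-\tfrac14-2\ln t-3qF\big)-H\ge HP(q-12q^2).$$
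The last step uses $\ln t\le q^2H$, $F\le3qH$ and $P/4+H\le P\le q^2HP$.

Lemma 4 and (8) also give $E^*\le K+H+P/4-4FP\le K$. By Lemma 3, the ratio is at least
$$1+\frac{q-12q^2}{1+C_0q/\gamma}\ \ge\ 1+q-(12+C_0)\frac{q^2}{\gamma}.\qquad\square$$

Each construction in Fact 1 now yields a lower bound.

**Corollary 1** *There are absolute constants $c,C_1>0$ such that the following holds for all fixed $q\in(0,1)$ and $\delta>0$ and infinitely many $n$. Every $(n^{1+c/\log\log n},\,n^{2-\delta})$-strategy has ratio at least $1+q-C_1q^2$ on some $n$-vertex metric $q$-instance. For infinitely many $n$, the same holds with the bound $1+cq$.*

**Proof.** Take the first graphs of Fact 1. Discard matchings so that $t$ is a power of two and $t=b^{\Theta(1/\log\log b)}$. Then $t=n^{\Theta(1/\log\log n)}$, and Theorem 1 applies for all large $b$ with $C_1=7C$. For the second bound, apply the first with $q'=\min\{q,1/(2C_1)\}$. Every $q'$-instance is a $q$-instance, and $q'-C_1q'^2\ge q/(4C_1)$. □

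**Corollary 2** *There are a constant $c>0$, infinitely many $n$, and values $q=q(n)=n^{-\Theta(1)}$ such that every $(n^{1+c},n^{1+c})$-strategy has ratio at least $1+(1-o(1))q$ on some $n$-vertex metric $q$-instance.*

**Proof.** Take the second graphs of Fact 1, with $t=\Theta(b)$ a power of two, and set $q=t^{-1/8}$. Then $q/\gamma\to0$, $t=n^{\Theta(1)}$ and $n^2/t^3\ge nt$. □

## 6 Applications: Equal Probabilities, Backup Subgraphs and Forests

In our instances most Steiner vertices never fail. This is only a convenience.

**Proposition 2** *For $q\le1/2$, the first bound of Corollary 1 and the bound of Corollary 2 remain valid, with other constants, when every Steiner vertex fails with probability exactly $q$.*

**Proof.** Replace each relay, pair vertex and literal vertex by a class of $\lceil2\log_2n\rceil$ twins. Twins inherit the radius and all weights of the original, and their mutual distance is their radius. The proof of the triangle inequality is unchanged.

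Let every Steiner vertex fail with probability $q$. Some class is wiped out with probability at most $1/n$, and a spanning tree of the terminals weighs at most $(A+2)n$. So $E^*$ grows by at most $A+2\le q^2HP$, which affects only the constant $C$.

A strategy for the new family yields one for the old family. It simulates the failures of the twins with its coins, identifies twins in the output, and takes a spanning tree of the result. This increases neither $r$, nor $\tau$, nor the weight. The number of vertices grows by a factor $O(\log n)=t^{o(1)}$, which is absorbed in the resource bounds of both corollaries. □

The next consequence contrasts with the sparse backups known for spanning trees [12] and matchings [3].

**Corollary 3** *There is an absolute constant $c>0$ such that, for every fixed $q$ and infinitely many $n$, some $n$-vertex metric $q$-instance has the following property. Every subgraph $Q$ with at most $n^{1+c/\log\log n}$ edges satisfies*
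$$\mathbb E[opt(Q[V'])]\ge(1+q-C_1q^2)E^*.$$

**Proof.** Otherwise every instance of the family in Corollary 1 has a subgraph violating the inequality. Record this subgraph with its weights, using $O(\log n)$ bits per edge, and return an optimum tree of $Q[V']$ in the second stage. This strategy reads no weights. For small enough $c$ it contradicts Corollary 1. □

Both sides of our result extend to the metric PROBABILISTIC STEINER FOREST problem of [16]. Proposition 1 applies to each tree of an optimum anticipatory forest. The lower bounds apply because a Steiner tree instance is a forest instance whose terminal pairs all share the root.

## 7 Conclusions

On metric graphs with failure probabilities at most a fixed $q$, the best worst-case ratio achievable with near-linear storage and $n^{2-\delta}$ weights read is $1+q-O(q^2)$. An optimum anticipatory tree together with the DFS strategy of [16] attains it.

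In the instances of Corollary 1, only $O_q(\log n/\log\log n)$ vertices can fail. Tabulating an optimum tree for every failure pattern therefore takes $n^{1+O_q(1/\log\log n)}$ bits. On these instances, for small $q$, any substantial improvement on the guarantee of DFS requires storage of the same form as this brute-force table, or almost quadratically many weights read.

Our bound is sharp only to first order in $q$, and we have not tried to optimize the constants. We do not determine the second-order term, or the best ratio when $q$ is large. Theorem 1 accepts any Ruzsa–Szemerédi graph, so denser constructions translate directly into larger storage bounds.
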